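# A Measurement Bound for Uniform Block-Sparse Recovery with Arbitrary Matrices and Convex Block Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many linear measurements are necessary to recover every signal with at most $k$ nonzero blocks among $m\ge 2k$ blocks of length $d$. We allow any matrix and any convex block penalty, that is, a monotone convex function of convex functions of the individual blocks, each vanishing only at zero. We prove that $(1-o(1))\,4kd(1-k/m)$ measurements are necessary when $k\to\infty$ and $\log d=o(k)$. For mixed $l_2/l_q$ $(0<q\le1)$ minimization, we prove that every matrix needs $(1-o(1))\,\alpha_q(k/m)\,md$ rows as $k\to\infty$, where $\alpha_q$ is explicit and $d$ is unrestricted. If also $d/\log(m/k)\to\infty$, Gaussian matrices attain both bounds. Under these conditions, the Gaussian threshold cannot be improved at any sparsity ratio by designing the matrix or, in the convex case, by designing the matrix and the penalty together.

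## 1. Introduction and Main Results

In multiband sampling, grouped regression, and related tasks, the nonzero entries of an unknown vector come in known groups [1, 2]. We write $\mathbf x\in\mathbb R^N$, $N=md$, as a list of blocks $\mathbf x[1],\dots,\mathbf x[m]\in\mathbb R^d$, and call it block $k$-sparse if at most $k$ blocks are nonzero. Given an $M\times N$ matrix $\Phi$ and the data $\Phi\mathbf x$, one estimates $\mathbf x$ by solving

$$\min_{\mathbf z} f(\mathbf z)\quad\text{s.t.}\quad \Phi\mathbf z=\Phi\mathbf x. \tag{1}$$

The usual penalty is

$$f(\mathbf z)=\|\mathbf z\|_{2,q}^q=\sum_{i=1}^m\|\mathbf z[i]\|_2^q,\qquad 0<q\le1,$$

which gives the mixed $l_2/l_q$ method [1, 3]. Many other convex penalties have been proposed, some of which couple different blocks [4].

Sufficient conditions for Gaussian matrices are well developed. Following Chartrand and Staneva [5] and Eldar and Mishali [1], Han, Wang, Jing, and Zhang [6] considered the number of measurements required by the mixed $l_2/l_q$ method and gave a sufficient number through the block restricted isometry property. For $q=1$, Stojnic, Parvaresh, and Hassibi [7] and Stojnic [8] analyzed the null space directly. With $\beta=k/m$, the sufficient ratio $M/N$ in [8] tends to $4\beta(1-\beta)$ for long blocks. The converse results in [9] also concern Gaussian matrices.

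Much less is known for arbitrary matrices. Injectivity requires $M\ge2kd$. The bounds in [10–12] identify the correct order, which is $kd+k\log(m/k)$ for $q=1$, but not the constant. For $d=q=1$, the question is that of neighborly centrally symmetric polytopes [13, 14]. Haikin, Zamir, and Gavish [15] showed that a random matrix law bounds the moments, up to order four, of random subframes of every unit-norm frame. Traonmilin, Gribonval, and Vaiter [16] studied the best convex penalty under criteria based on restricted isometry. These results do not decide whether a designed matrix, or a penalty tailored to it, can improve the Gaussian threshold. We settle this for long blocks, for the following class of penalties.

**Definition 1.** The pair $(\Phi,f)$ has *uniform recovery of order $k$* if every block $k$-sparse $\mathbf x$ is the unique global minimizer of (1). A *convex block penalty* is a function

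$$f(\mathbf z)=\Omega\big(f_1(\mathbf z[1]),\dots,f_m(\mathbf z[m])\big), \tag{2}$$

where $f_i:\mathbb R^d\to[0,\infty)$ and $\Omega:[0,\infty)^m\to[0,\infty)$ are convex and vanish exactly at the origin, and $\Omega$ is nondecreasing in each variable.

This class contains weighted sums of arbitrary block norms, the plain $l_1$ norm, the sparse group lasso, and the elastic net. It also contains sorted group norms, and overlapping or latent group norms whose groups are unions of blocks. The functions $f_i$ and $\Omega$ may depend on $\Phi$.

Throughout, $2\le k\le m/2$, and logarithms are natural.

**Theorem 2.** *Let $\Phi$ be any real $M\times md$ matrix and let $f$ be any convex block penalty. If $(\Phi,f)$ has uniform recovery of order $k$, then*

$$M\ge\Big(1-21\sqrt{\tfrac{\log(kd)}{k}}\Big)\,4kd\Big(1-\frac km\Big). \tag{3}$$

To treat the nonconvex case, define for $0<\beta\le1/2$

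$$\psi_q(\lambda)=\max_{r\ge0}\,(2r-r^2+\lambda r^q),\qquad
\alpha_q(\beta)=\min_{\lambda\ge0}\big\{\beta\psi_q(\lambda)+(1-\beta)\psi_q(-\lambda)\big\}. \tag{4}$$

Since $\psi_1(\lambda)=(1+\lambda/2)_+^2$, we have $\alpha_1(\beta)=4\beta(1-\beta)$. Testing $r=0$ and $r=1$ gives $\alpha_q(\beta)\ge2\beta$.

**Theorem 3.** *Let $\Phi$ be any real $M\times md$ matrix and let $0<q\le1$.*

*(a) If $(\Phi,\|\cdot\|_{2,q}^q)$ has uniform recovery of order $k$, then*

$$M\ge\Big(1-10\sqrt{\tfrac{\log k}{k}}\Big)\,\alpha_q(k/m)\,md. \tag{5}$$

*(b) For each $\epsilon\in(0,1)$ there are $c,k_0>0$, depending only on $\epsilon$, with the following property. If $k\ge k_0$ and $M\le(1-\epsilon)\alpha_q(k/m)\,md$, then all but a fraction $e^{-ck}$ of the sets of $k$ blocks support a signal that is not a minimizer of its mixed $l_2/l_q$ problem.*

The matching upper bound follows from Gordon's theorem [17], as it does in [8] for $q=1$.

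**Theorem 4.** *Let $\Phi$ have independent standard Gaussian entries, and let $0<q\le1$ and $t>0$. If*

$$M\ge1+\Big[\sqrt{m\,\alpha_q(k/m)}\,\Big(\sqrt d+\sqrt{2\log(m/k)}+1\Big)+t\Big]^2,$$

*then $(\Phi,\|\cdot\|_{2,q}^q)$ has uniform recovery of order $k$ with probability at least $1-e^{-t^2/2}$.*

Taking $t=k^{1/4}$ and comparing with (3) and (5) gives the optimal number of measurements.

**Corollary 5.** *Let $k\to\infty$ and $d/\log(m/k)\to\infty$, with $k\le m/2$.*

*(a) The least $M$ for which some matrix has uniform recovery by mixed $l_2/l_q$ minimization is $(1+o(1))\,\alpha_q(k/m)\,md$, uniformly in $q\in(0,1]$.*

*(b) If also $\log d=o(k)$, the least $M$ for which some matrix and some convex block penalty have uniform recovery is $(1+o(1))\,4kd(1-k/m)$.*

*Gaussian matrices attain both values, with the penalty $\|\cdot\|_{2,1}$ in (b).*

The lower bounds come from one construction. If each block is kept independently with probability $a>M/N$, a dimension count produces null vectors supported on the kept blocks. We interpolate these vectors multilinearly and then replace the Bernoulli variables by other variables with the same first two moments. The result is still a null vector, and each of its blocks is exactly proportional to its own variable. The block magnitudes that are worst for Gaussian matrices turn out to have precisely the required moments, with $a=\alpha_q(\beta)$.

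Multilinear extension is classical [18], and matching two moments in a multilinear polynomial is the starting point of the invariance principle [19]. Here we apply these ideas to projections onto subspaces of $\ker\Phi$.

Section 2 contains the construction and the other lemmas. Section 3 proves the theorems, Section 4 evaluates the thresholds, and Section 5 concludes.

## 2. Fundamental Lemmas

We write $[m]=\{1,\dots,m\}$. A subscript $S\subseteq[m]$ on a vector means that the blocks, or coordinates, outside $S$ are set to zero.

**Lemma 6.** *Let $\Phi$ be any $M\times N$ matrix. Let $s_1,\dots,s_m$ be independent random variables with*

$$\mathbb E s_i=\mathbb E s_i^2=a\in(0,1],$$

*and let $\mathbf g$ be uniform on $\{\pm d^{-1/2}\}^N$ and independent of them. There is a random vector $\mathbf h\in\ker\Phi$ such that*

$$\mathbf h[i]=s_i\mathbf v_i,$$

*where $\mathbf v_i$ is a function of $\mathbf g$ and $(s_j)_{j\ne i}$ only. For $0<q\le1$, the numbers $p_i=\mathbb E\|\mathbf v_i\|_2^2$ satisfy*

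$$p_i\le1,\qquad \mathbb E\|\mathbf v_i\|_2^q\ge p_i,\qquad
\bar p:=\frac1m\sum_ip_i\ge1-\frac{M}{aN}. \tag{6}$$

*Proof.* For $T\subseteq[m]$, let $P_T$ be the orthogonal projection of $\mathbb R^N$ onto

$$K_T=\{\mathbf z\in\ker\Phi:\ \mathbf z[i]=0\text{ for all }i\notin T\}.$$

Define

$$\mathbf h=\sum_{T\subseteq[m]}c_T\,P_T\mathbf g,\qquad
c_T=\prod_{i\in T}s_i\prod_{i\notin T}(1-s_i). \tag{7}$$

Every term lies in $\ker\Phi$. Only sets $T\ni i$ contribute to block $i$, so $\mathbf h[i]=s_i\mathbf v_i$ with $\mathbf v_i$ as stated.

The moment assumption gives $\mathbb E[s_i(1-s_i)]=0$ and $\mathbb E(1-s_i)^2=1-a$. Put $\pi_T=a^{|T|}(1-a)^{m-|T|}$. By independence,

$$\mathbb E c_T=\mathbb E c_T^2=\pi_T,\qquad \mathbb E[c_Tc_{T'}]=0\quad(T\ne T').$$

Let $(P_T)_{ii}$ be the $i$th diagonal $d\times d$ block of $P_T$. Since $\mathbb E\,\mathbf g\mathbf g^{\mathsf T}=I/d$ and $P_TP_T^{\mathsf T}=P_T$, we obtain

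$$\mathbb E\|\mathbf h[i]\|_2^2=\frac1d\sum_T\pi_T\operatorname{tr}(P_T)_{ii}
=\mathbb E\langle\mathbf h[i],\mathbf g[i]\rangle. \tag{8}$$

The variable $s_i$ is independent of $(\mathbf v_i,\mathbf g)$. Thus the left side of (8) equals $ap_i$, and the right side equals $a\,\mathbb E\langle\mathbf v_i,\mathbf g[i]\rangle$. As $\|\mathbf g[i]\|_2=1$, Hölder's inequality yields

$$p_i\le\mathbb E\|\mathbf v_i\|_2\le\big(\mathbb E\|\mathbf v_i\|_2^q\big)^{1/(2-q)}\,p_i^{(1-q)/(2-q)}.$$

Hence $\mathbb E\|\mathbf v_i\|_2^q\ge p_i$.

Next, $\operatorname{tr}(P_T)_{ii}\le d\,\mathbf 1_{\{i\in T\}}$, so (8) gives $p_i\le1$. Finally, we sum (8) over $i$ and use $\dim K_T\ge d|T|-M$ to get

$$a\sum_ip_i=\frac1d\sum_T\pi_T\dim K_T\ge am-\frac Md. \qquad\square$$

The next lemma supplies the variables $s_i$. Each comes with an indicator of membership in the support of the signal.

**Lemma 7.** *Let $0<q\le1$, $0<\beta\le1/2$, and $0<\delta\le1/4$. There are a constant $\sigma>0$ and a finitely valued random pair $(\chi,s)\in\{0,1\}\times[0,\infty)$ such that $s=\sigma$ whenever $\chi=1$, and*

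$$\mathbb E\chi=(1-\delta)\beta,\qquad
\mathbb E[(1-\chi)s^q]\le(1-\delta)\,\mathbb E[\chi s^q], \tag{9}$$

$$\mathbb E s=\mathbb E s^2=a\in(0,1],\qquad a\ge(1-4\delta)\,\alpha_q(\beta). \tag{10}$$

*Proof.* The function $\psi_q$ is finite and convex on $\mathbb R$. Its subdifferential at $\lambda$ is the convex hull of the values $r^q$ at the maximizers in (4). Therefore

$$\Theta(\lambda)=\beta\psi_q(\lambda)+(1-\beta)\psi_q(-\lambda)$$

is convex, with $\Theta'(0)=2\beta-1\le0$. Also $\Theta(\lambda)\ge\beta(1+\lambda)$. It follows that $\Theta$ attains its minimum over $\mathbb R$ at some $\lambda\ge0$.

By strict concavity, the problem defining $\psi_q(\lambda)$ has a unique maximizer $r_1$, and $r_1\ge1$. Since $0\in\partial\Theta(\lambda)$, there is a random variable $R$ taking at most two values, both maximizers for $\psi_q(-\lambda)$, such that

$$\beta r_1^q=(1-\beta)\,\mathbb E R^q. \tag{11}$$

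Let $(\chi_0,r)$ equal $(1,r_1)$ with probability $\beta$ and $(0,R)$ otherwise. By (11),

$$\mathbb E(2r-r^2)=\Theta(\lambda)=\alpha_q(\beta).$$

Every maximizer for $\psi_q(\pm\lambda)$, including a maximizer at zero, satisfies $2r-2r^2\pm q\lambda r^q=0$. Averaging this identity and using (11) gives $\mathbb E r=\mathbb E r^2$. Consequently

$$\mathbb E r=\mathbb E r^2=\alpha_q(\beta).$$

Now replace $(\chi_0,r)$ by $(0,0)$ with probability $\delta$ if $\chi_0=1$, and with probability $2\delta$ if $\chi_0=0$. Call the result $(\chi,r')$, and put $s=r'\,\mathbb E r'/\mathbb E r'^2$. Then (9) follows from (11) and $1-2\delta\le(1-\delta)^2$. Moreover,

$$1\ge\mathbb E s=\mathbb E s^2=\frac{(\mathbb E r')^2}{\mathbb E r'^2}\ge(1-2\delta)^2\alpha_q(\beta),$$

which proves (10). $\square$

For $q=1$, the variable $r$ equals $2(1-\beta)$ with probability $\beta$ and $2\beta$ otherwise. Thus (7) is in general evaluated outside the unit cube.

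We now combine the two lemmas. To cover penalties that couple blocks, we let the cost of a block depend on which other blocks are active. Consider functions $\phi_i(U,\cdot):\mathbb R^d\to[0,\infty)$, indexed by $i\in[m]$ and $U\subseteq[m]\setminus\{i\}$. We call them a *$(q,\Lambda)$-family* if, for all $\mathbf v$ and all $t\ge0$,

$$\phi_i(U,t\mathbf v)=t^q\phi_i(U,\mathbf v),\qquad
\Lambda^{-1}\|\mathbf v\|_2^q\le\phi_i(U,\mathbf v)\le\|\mathbf v\|_2^q.$$

**Lemma 8.** *Let $(\chi_i,s_i)$, $i\in[m]$, be independent copies of the pair in Lemma 7 with $\beta=k/m$. Take $\mathbf g$ independent of these pairs, and let $\mathbf h,\mathbf v_i,\bar p$ be as in Lemma 6. Put $S=\{i:\chi_i=1\}$ and $\mu=(1-\delta)k$. Given a $(q,\Lambda)$-family, define*

$$A=\sigma^{-q}\sum_{i\in S}\phi_i(S\setminus\{i\},\mathbf h[i]),\qquad
B=\sigma^{-q}\sum_{i\notin S}\phi_i(S,\mathbf h[i]),\qquad
V=\sum_{i\in S}\|\mathbf v_i\|_2^{2q}.$$

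*Then $\mathbb EV\le\mu$, and for every event $\mathcal E$,*

$$\mathbb E(A-B)\ge\delta\mu\bar p/\Lambda, \tag{12}$$

$$\mathbb E[A\mathbf 1_{\mathcal E}]\le\big(\mu\,\mathbb E[|S|\mathbf 1_{\mathcal E}]\big)^{1/2}, \tag{13}$$

$$\mathbb E\big[|S|\mathbf 1_{\{|S|>k\}}\big]\le\mu e^{-\delta^2k/2}. \tag{14}$$

*Proof.* Put $Y_i=\phi_i(S\setminus\{i\},\mathbf v_i)$. Both $\mathbf v_i$ and $Y_i$ are independent of $(\chi_i,s_i)$, and

$$A=\sigma^{-q}\sum_i\chi_is_i^qY_i=\sum_i\chi_iY_i,\qquad
B=\sigma^{-q}\sum_i(1-\chi_i)s_i^qY_i.$$

By (9), $\mathbb EB\le(1-\delta)\mathbb EA$. By (6), $\mathbb EA=(\mu/m)\sum_i\mathbb EY_i\ge\mu\bar p/\Lambda$. This proves (12).

Jensen's inequality gives $\mathbb E\|\mathbf v_i\|_2^{2q}\le p_i^q\le1$, so $\mathbb EV\le\mu$. Since $A\le\sqrt{|S|V}$, the Cauchy–Schwarz inequality gives (13).

Finally, Chernoff's bound gives

$$\mathbb E\big[|S|\mathbf 1_{\{|S|>k\}}\big]
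=\sum_i\frac\mu m\,\mathbb P\Big(\sum_{j\ne i}\chi_j\ge k\Big)
\le\mu\,\mathbb P(|S|\ge k)\le\mu\,e^{k-\mu}\Big(\frac\mu k\Big)^k.$$

As $\delta+\log(1-\delta)\le-\delta^2/2$, this proves (14). $\square$

**Lemma 9.** *Suppose that a $(q,\Lambda)$-family satisfies*

$$\sum_{i\in S}\phi_i(S\setminus\{i\},\mathbf h[i])\le\sum_{i\notin S}\phi_i(S,\mathbf h[i]) \tag{15}$$

*for all $\mathbf h\in\ker\Phi$ and all $S$ with $|S|\le k$. Then*

$$M\ge\Big(1-10\sqrt{\tfrac{\log(\Lambda k)}k}\Big)\,\alpha_q(k/m)\,N.$$

*Proof.* Let $\delta=2\sqrt{\log(\Lambda k)/k}$. We may assume $\delta<1/5$, since otherwise the claim is trivial. In the setting of Lemma 8, condition (15) implies $A-B\le A\mathbf 1_{\{|S|>k\}}$. Combining (12)–(14), we find

$$\frac{\delta\bar p}{\Lambda}\le e^{-\delta^2k/4}=\frac1{\Lambda k}.$$

Since $k\delta^2\ge4\log2>1$, it follows that $\bar p\le1/(k\delta)\le\delta$. By (6) and (10),

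$$M\ge(1-\bar p)\,aN\ge(1-5\delta)\,\alpha_q(k/m)\,N.\qquad\square$$

The next lemma extracts a condition of the form (15) from any convex block penalty.

**Lemma 10.** *Suppose that $f$ is a convex block penalty and that $(\Phi,f)$ has uniform recovery of order $k$. Then there are norms $\nu_i$ on $\mathbb R^d$ and weights $w_i(U)\in[1/(2m),1]$, for $U\subseteq[m]\setminus\{i\}$, such that*

$$\sum_{i\in S}w_i(S\setminus\{i\})\,\nu_i(\mathbf h[i])\le\sum_{i\notin S}w_i(S)\,\nu_i(\mathbf h[i]) \tag{16}$$

*for all $\mathbf h\in\ker\Phi$ and all $S$ with $|S|\le k$.*

*Proof.* Along each ray from the origin, $\Omega$ and the $f_i$ are continuous, strictly increasing, and unbounded. Define

$$\omega(u)=\inf\{t>0:\Omega(u/t)\le1\},\qquad u\in[0,\infty)^m.$$

This function is convex, positively homogeneous, nondecreasing, and positive away from zero. Moreover, $\omega(u)-1$ and $\Omega(u)-1$ have the same sign.

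Let $e_i$ be the coordinate vectors of $\mathbb R^m$. For $j\in[m]$, define $\xi^j\in(0,\infty)^m$ by

$$\xi^j_j=\frac{2m}{\omega(e_j)},\qquad \xi^j_i=\frac1{\omega(e_i)}\quad(i\ne j).$$

Choose $\gamma>0$ smaller than every positive coordinate of the finitely many vectors $\xi^j_S/\omega(\xi^j_S)$ with $S\ne\emptyset$. Put

$$G_i(\mathbf v)=\gamma\inf\{t>0:f_i(\mathbf v/t)\le\gamma\},\qquad
\nu_i(\mathbf v)=\omega(e_i)\big(G_i(\mathbf v)+G_i(-\mathbf v)\big).$$

Each $G_i$ is sublinear and positive away from zero, so $\nu_i$ is a norm. For $\mathbf v\neq0$, the ratio $f_i(t\mathbf v)/t$ is nondecreasing in $t>0$ and equals $G_i(\mathbf v)$ when $f_i(t\mathbf v)=\gamma$. Hence

$$f_i(t\mathbf v)\le tG_i(\mathbf v)\ \text{ if }f_i(t\mathbf v)\le\gamma,\qquad
f_i(t\mathbf v)\ge tG_i(\mathbf v)\ \text{ if }f_i(t\mathbf v)\ge\gamma. \tag{17}$$

Fix $\mathbf h\in\ker\Phi$, a set $S$ with $1\le|S|\le k$, and $\xi=\xi^j$. Let $u=\xi_S/\omega(\xi_S)$. We choose a signal $\mathbf x$ supported on $S$ with $f_i(\mathbf x[i])=u_i$ for all $i\in S$. When $\mathbf h[i]\ne0$, we take this block of the form $\mathbf x[i]=-t_i\mathbf h[i]$ with $t_i>0$. Then $f(\mathbf x)=\Omega(u)=1$.

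Write $b_i=G_i(-\mathbf h[i])$ for $i\in S$ and $b_i=G_i(\mathbf h[i])$ for $i\notin S$. Let $\tau>0$ be small. For $i\in S$ with $\mathbf h[i]\ne0$, convexity and (17) give

$$f_i(\mathbf x[i]+\tau\mathbf h[i])\le(1-\tau/t_i)\,u_i\le u_i-\tau b_i.$$

The bound $u_i-\tau b_i$ also holds when $\mathbf h[i]=0$. For $i\notin S$, (17) gives $f_i(\tau\mathbf h[i])\le\tau b_i$.

Recovery of $\mathbf x$ implies $f(\mathbf x+\tau\mathbf h)\ge1$. By monotonicity, $\omega(u-\tau b_S+\tau b_{S^c})\ge1$. By homogeneity, for all small $\tau>0$,

$$\omega(\xi_S-\tau b_S+\tau b_{S^c})\ge\omega(\xi_S).$$

The argument on the left is a convex combination of the points $\xi_{S\triangle\{i\}}$, with weights $\tau b_i/\xi_i$, and of $\xi_S$, with the remaining weight. Convexity of $\omega$ therefore yields

$$\sum_{i\in S}\frac{\omega(\xi_S)-\omega(\xi_{S\setminus\{i\}})}{\xi_i}\,b_i
\le\sum_{i\notin S}\frac{\omega(\xi_{S\cup\{i\}})-\omega(\xi_S)}{\xi_i}\,b_i.$$

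Add the corresponding inequality for $-\mathbf h$, and average over $j$. This gives (16) with

$$w_i(U)=\frac1m\sum_{j=1}^m\frac{\omega(\xi^j_{U\cup\{i\}})-\omega(\xi^j_U)}{\xi^j_i\,\omega(e_i)}.$$

Each summand lies in $[0,1]$, by monotonicity and subadditivity. The summand with $j=i$ is at least $(2m-|U|)/(2m)\ge1/2$. Thus $w_i(U)\in[1/(2m),1]$. For $S=\emptyset$, (16) is trivial. $\square$

For the upper bound we use the following known result.

**Lemma 11** (see [17] and [20, Theorem 3.2 and Corollary 3.3]). *Let $\mathcal T$ be a closed subset of the unit sphere of $\mathbb R^N$, and let $W=\mathbb E\sup_{\mathbf h\in\mathcal T}\langle\boldsymbol\zeta,\mathbf h\rangle$, where $\boldsymbol\zeta$ is a standard Gaussian vector. Let $\Phi$ be an $M\times N$ standard Gaussian matrix, and let $t>0$. If $M\ge1+(W+t)^2$, then $\ker\Phi\cap\mathcal T=\emptyset$ with probability at least $1-e^{-t^2/2}$.*

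## 3. Proofs of Theorems

*Proof of Theorem 2.* Put $\theta=\sqrt{\log(kd)/k}$. We may assume $21\theta<1$.

First suppose $m\le k^2$, and take $\nu_i$ and $w_i$ from Lemma 10. By John's theorem [21], there are invertible $d\times d$ matrices $L_i$ with

$$d^{-1/2}\|L_i\mathbf v\|_2\le\nu_i(\mathbf v)\le\|L_i\mathbf v\|_2.$$

The functions $\phi_i(U,\mathbf v)=w_i(U)\,\nu_i(L_i^{-1}\mathbf v)$ form a $(1,\Lambda)$-family with $\Lambda=2m\sqrt d$. By (16), they satisfy (15) for the matrix $\Phi\operatorname{diag}(L_1^{-1},\dots,L_m^{-1})$. Since $\Lambda k\le2k^3\sqrt d\le(kd)^4$, Lemma 9 gives

$$M\ge(1-20\theta)\,\alpha_1(k/m)\,N=(1-20\theta)\,4kd\,(1-k/m).$$

If $m>k^2$, restrict $\Phi$ and $f$ to the first $k^2$ blocks. The restricted penalty is again a convex block penalty, and uniform recovery is inherited. The first case and $1/k\le\theta$ give

$$M\ge(1-20\theta)(1-1/k)\,4kd\ge(1-21\theta)\,4kd.$$

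In both cases (3) follows. $\square$

*Proof of Theorem 3.* We use the $(q,1)$-family $\phi_i(U,\mathbf v)=\|\mathbf v\|_2^q$.

(a) For $\mathbf h\in\ker\Phi$, the vectors $\mathbf h_S$ and $-\mathbf h_{S^c}$ have the same measurements. When $|S|\le k$, recovery of $\mathbf h_S$ therefore implies (15). Lemma 9 with $\Lambda=1$ gives (5).

(b) We first find a positive fraction of supports on which recovery fails with a margin. Apply Lemma 8 with $\delta=\epsilon/8$, and put $\eta=\epsilon^2/64$. By (6) and (10),

$$\bar p\ge1-\frac{1-\epsilon}{1-\epsilon/2}\ge\frac\epsilon2.$$

Thus (12) gives $\mathbb E(A-B)\ge4\eta\mu$. Define

$$Z=A-B-2\eta\sqrt{\mu V}.$$

Since $\mathbb EV\le\mu$, we have $\mathbb EZ\ge2\eta\mu$. Also $Z\le A\mathbf 1_{\{Z>0\}}$, so (13) gives $\mathbb E[|S|\mathbf 1_{\{Z>0\}}]\ge4\eta^2\mu$. Take $k$ so large that $e^{-\delta^2k/2}\le2\eta^2$. Then (14) and $\mu\ge k/2$ imply

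$$\mathbb P(Z>0,\ |S|\le k)\ge\frac{2\eta^2\mu}k\ge\eta^2. \tag{18}$$

Let $\mathcal G$ be the family of $k$-element sets that contain the set $S$ of some outcome with $Z>0$. Conditionally on $|S|\le k$, completing $S$ by uniformly chosen indices produces a uniform $k$-element set. By (18), $\mathcal G$ contains at least a fraction $\eta^2$ of all such sets.

Next we show that almost every support is close to $\mathcal G$. For a uniform $k$-element set $S'$, put

$$D(S')=\min_{S''\in\mathcal G}|S''\setminus S'|.$$

Exchanging one element changes $D$ by at most one. Revealing the $k$ elements of $S'$ in random order therefore gives a martingale with increments bounded by one. By Azuma's inequality, each of the events $D-\mathbb ED\ge t$ and $D-\mathbb ED\le-t$ has probability at most $e^{-t^2/(2k)}$.

Since $\mathbb P(D=0)\ge\eta^2$, we get $\mathbb ED\le\sqrt{2k\log(1/\eta^2)}$. This is at most $\eta^2k/4$ for large $k$. Hence

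$$\mathbb P(D>\eta^2\mu)\le e^{-\eta^4k/32}.$$

Finally, suppose $D(S')\le\eta^2\mu$. Then some outcome with $Z>0$ has $|S\setminus S'|\le\eta^2\mu$. For its null vector $\mathbf h$, the Cauchy–Schwarz inequality gives

$$\sigma^{-q}\big(\|\mathbf h_{S'}\|_{2,q}^q-\|\mathbf h_{(S')^c}\|_{2,q}^q\big)
\ge A-B-2\sum_{i\in S\setminus S'}\|\mathbf v_i\|_2^q\ge Z>0.$$

So $-\mathbf h_{(S')^c}$ has the same measurements as $\mathbf h_{S'}$ and a strictly smaller penalty. This proves (b) with $c=\eta^4/32$. $\square$

*Proof of Theorem 4.* Write $\alpha=\alpha_q(k/m)$. Let $\mathcal T$ be the set of unit vectors $\mathbf h$ such that $\|\mathbf h_S\|_{2,q}^q\ge\|\mathbf h_{S^c}\|_{2,q}^q$ for some $k$-element set $S$.

For such $\mathbf h$ and $S$, put $r_i=\|\mathbf h\|_{2,1}\|\mathbf h[i]\|_2$. For every $\lambda\ge0$,

$$\|\mathbf h\|_{2,1}^2=\sum_i(2r_i-r_i^2)
\le\sum_{i\in S}(2r_i-r_i^2+\lambda r_i^q)+\sum_{i\notin S}(2r_i-r_i^2-\lambda r_i^q).$$

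By (4), $\|\mathbf h\|_{2,1}^2\le m\alpha$.

Let $\tau=\sqrt d+\sqrt{2\log(m/k)}$. The Gaussian tail bound $\mathbb P(\|\boldsymbol\zeta[i]\|_2>\sqrt d+u)\le e^{-u^2/2}$ gives

$$\mathbb E(\|\boldsymbol\zeta[i]\|_2-\tau)_+^2\le\frac km\int_0^\infty2ue^{-u^2/2}\,du=\frac{2k}m.$$

For $\mathbf h\in\mathcal T$,

$$\langle\boldsymbol\zeta,\mathbf h\rangle\le\tau\|\mathbf h\|_{2,1}+\Big(\sum_i(\|\boldsymbol\zeta[i]\|_2-\tau)_+^2\Big)^{1/2}.$$

Since $2k\le m\alpha$, we obtain $W\le\tau\sqrt{m\alpha}+\sqrt{2k}\le(\tau+1)\sqrt{m\alpha}$.

By Lemma 11, $\ker\Phi$ misses $\mathcal T$ with probability at least $1-e^{-t^2/2}$. On this event, let $\mathbf x$ be supported on a $k$-element set $S$ and let $0\ne\mathbf h\in\ker\Phi$. Subadditivity of $\|\cdot\|_2^q$ gives

$$\|\mathbf x+\mathbf h\|_{2,q}^q\ge\|\mathbf x\|_{2,q}^q-\|\mathbf h_S\|_{2,q}^q+\|\mathbf h_{S^c}\|_{2,q}^q>\|\mathbf x\|_{2,q}^q.\qquad\square$$

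*Remark 12.* Theorem 2 does not extend to all convex functions, so some structure such as (2) is needed. Take a generic $\Phi$ with $M=2kd$, which is injective on block $k$-sparse vectors. Let $f$ be the norm whose unit ball is the convex hull of the block $k$-sparse vectors $\mathbf x$ with $\|\Phi\mathbf x\|_2=1$. Suppose a convex combination of these vectors has the same image as one of them, say $\mathbf x$. Strict convexity of the Euclidean ball forces each vector in the combination to have image $\Phi\mathbf x$, and hence to equal $\mathbf x$. Thus $(\Phi,f)$ has uniform recovery from $2kd$ measurements.

*Remark 13.* Bound (5) also holds for any penalty $\sum_i\varphi(\|\mathbf z[i]\|_2)$ such that $\varphi(0)=0$ and $\varphi(t)/t^q$ has a finite positive limit as $t\downarrow0$. Indeed, comparing $t\mathbf h_S$ with $-t\mathbf h_{S^c}$ and letting $t\downarrow0$ gives (15). In particular, the log-sum, capped $l_1$, and minimax concave group penalties obey the bound for $q=1$.

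## 4. Numerical Values

For $q<1$, the threshold is exactly linear in $k$ over a wide range. Put

$$r_2=\frac{2-2q}{2-q},\qquad \lambda_q=(2-r_2)\,r_2^{1-q}=\max_{r>0}\,(2-r)r^{1-q}.$$

Then $\psi_q(-\lambda_q)=0$, with maximizers $0$ and $r_2$. Let $r_1$ be the maximizer for $\psi_q(\lambda_q)$. In the notation of the proof of Lemma 7,

$$\partial\Theta(\lambda_q)=\big[\beta r_1^q-(1-\beta)r_2^q,\ \beta r_1^q\big].$$

It follows that

$$\alpha_q(\beta)=C_q\beta\quad\text{for }\beta\le\beta_q,\qquad
C_q=\psi_q(\lambda_q),\qquad \beta_q=\frac{r_2^q}{r_1^q+r_2^q}.$$

For $q=1/2$, we find $r_2=2/3$ and $r_1=(2+\sqrt3)/3$. This gives $C_{1/2}=1+2/\sqrt3$ and $\beta_{1/2}=1-1/\sqrt3$.

Table 1 lists rounded values of these formulas for the four exponents used in the experiments of [6]. They describe global minimizers in the regime of Corollary 5(a).

| $q$ | Optimal $M/(kd)$ over all matrices | Valid for $k/m$ up to |
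|---|---|---|
| $0.1$ | $2.005$ | $0.497$ |
| $0.5$ | $2.155$ | $0.422$ |
| $0.7$ | $2.384$ | $0.316$ |
| $1$ | $4(1-k/m)$ | $0.5$ |

Table 1: Asymptotically optimal number of measurements per nonzero entry for long blocks.

## 5. Conclusion

We have proved necessary measurement bounds for uniform block-sparse recovery that hold for every matrix. As $k\to\infty$ with $d/\log(m/k)\to\infty$, they match the Gaussian threshold of mixed $l_2/l_q$ minimization for every $q\in(0,1]$ and every ratio $k/m\le1/2$. If also $\log d=o(k)$, a Gaussian matrix with the ordinary mixed $l_2/l_1$ norm is asymptotically optimal among all pairs of a matrix and a convex block penalty.

Two questions remain open. For short blocks our bounds are valid, but they do not capture the term $k\log(m/k)$. We also do not know whether the dependence on $d$ in the error term of Theorem 2, which enters only through John's theorem, can be removed.
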